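\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\Sgn}{Sgn}
\newcommand{\Hs}{\mathtt{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\scal}[2]{\left\langle #1,\,#2\right\rangle}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{maintheorem}{Main Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{On a Short Proof of Robust Fixed-Time Stabilization\\ in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the three fixed-time stabilization theorems of Labbadi, Roman and Chitour. The plant is a maximal monotone relation on a real Hilbert space. The feedback, a sign term plus a superlinear power, acts in the range of an orthogonal projection. We prove that the closed loop is well-posed. We also prove that the projected state vanishes after a uniformly bounded time, for weak as well as strong solutions, provided that the gains dominate the matched disturbance and the coupling with the plant. The proof consists of two elementary lemmas. Its only inputs from operator theory are Minty's theorem and the classical existence theorem for monotone evolution equations. It uses no sum theorem, subdifferential calculus, quotient space or comparison lemma.
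\end{abstract}

\noindent\textbf{Keywords:} Fixed-Time Stability, Maximal Monotone Operators, Sliding-Mode Control, Weak Solutions.

\section{Introduction}

A feedback that brings an evolution equation to rest in finite time, whatever the bounded disturbance, has to be set-valued at the target. Two questions then arise: whether the closed loop has solutions, and how long they take to vanish. Several lines of work address them. The first is the theory of maximal monotone relations, where extinction in finite time is classical for relations that are large enough at the origin, cf.\ \cite{Brezis74,Barbu}. The second is sliding-mode control in infinite dimension \cite{OrlovUtkin}; see \cite{Marinoschi} for a sign feedback composed with a projection. The third is the Lyapunov method, in which a superlinear term makes the settling time bounded over all initial conditions \cite{Polyakov}. A fourth relies on homogeneity \cite{PCR}.

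Labbadi, Roman and Chitour \cite{LRC} combine the first three for the inclusion
\[
\frac{d}{dt}X(t)+AX(t)+kB\lceil BX(t)\rfloor^0+k_2\lceil BX(t)\rfloor^\alpha\ni Bd(t),
\]
where $A$ is maximal monotone, $B$ is an orthogonal projection, $k,k_2>0$ and $\alpha>1$. They state three theorems, one for the full state and two for the partial state $BX$. Their argument checks a range condition for each feedback term and adds these terms to $A$ by Rockafellar's sum theorem \cite{Rockafellar}. It then differentiates a quadratic functional on a quotient space and applies a version of Polyakov's lemma \cite{Polyakov}. The differentiation is carried out along strong solutions only.

The closest other proof that we know is due to Fenza, Labbadi and Ouzahra \cite[Theorems 6--8]{FLO}. It concerns a linear plant and the full state. There the feedback terms are identified as subdifferentials, the sum theorem is applied, and Polyakov's estimate is extended to weak solutions by approximation. Both proofs thus rest on the sum theorem and on a separate fixed-time lemma.

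The present paper proves the three theorems of \cite{LRC} without either tool, by means of two observations.
\begin{itemize}
\item Maximality of the closed loop can be checked from the definition. It suffices to test a candidate pair against the solutions of $z+nBz+A(x+z)\ni w$. The term $nBz$ converges weakly, along a subsequence, to the missing value of the sign (Lemma~\ref{lem:max}).
\item After the change of variable $\Theta(r)=\int_0^r(a+bs^\alpha)^{-1}ds$, the quantity $\Theta(\norm{BX})$ decreases at least at unit speed until it vanishes. We write this as an inequality that is continuous in the trajectory and the forcing, so that it holds for weak solutions as well (Lemma~\ref{lem:time}).
\end{itemize}
Each theorem then follows in a few lines, with a settling time smaller than the bound of \cite{LRC}. We make explicit some conventions that are implicit in \cite{LRC}, notably that the sign takes its values in the range of $B$ and that $k_2$ exceeds the coupling constant $\omega_2$. The statements fail without these two, see Section~\ref{sec:conv}.

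Some of the ideas have a long history. Bounding a penalty term and passing to a weak limit is the method of Brezis, Crandall and Pazy \cite{BCP}, and the statement of Lemma~\ref{lem:max} is a special case of the sum theorem. The integral $\Theta$ is the settling time of a scalar equation \cite{Haimo}, and it was used in \cite{Aldana} to sharpen Polyakov's bound. Our contribution is the direct test in Lemma~\ref{lem:max} and the resulting short proof.

Section~\ref{sec:prelim} fixes the notations and states the two classical theorems that we use. Section~\ref{sec:main} contains the statements and Section~\ref{sec:proof} their proofs. Examples are given in Section~\ref{sec:ex}, and Section~\ref{sec:concl} concludes.

\section{Notations and Preliminaries}\label{sec:prelim}

Let $\Hs$ be a real Hilbert space, and write $s_+=\max(s,0)$ for $s\in\R$. A relation $M:\Hs\to2^\Hs$ is identified with its graph, and its domain is $\D(M)=\{x: Mx\neq\varnothing\}$. A pair $(x,y)$ is \emph{monotonically related} to $M$ if
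\[
\scal{\eta-y}{\xi-x}\geq0\qquad\text{for all }(\xi,\eta)\in M .
\]
The relation $M$ is \emph{monotone} if each of its pairs is monotonically related to it. It is \emph{maximal monotone} if, in addition, it contains every pair that is monotonically related to it.

We set $\Sgn(x)=\{x/\norm{x}\}$ for $x\ne0$, and $\Sgn(0)$ is the closed unit ball. As in \cite{LRC}, $\lceil x\rfloor^0=\Sgn(x)$ and $\lceil x\rfloor^\alpha=\norm{x}^\alpha\Sgn(x)$.

The operator $B:\Hs\to\Hs$ is always linear and self-adjoint with $B^2=B$. Then $\norm{Bx}^2=\scal{x}{Bx}\le\norm{x}\norm{Bx}$, so $B$ is the orthogonal projection onto its closed range $\mathcal R(B)$. The seminorm $\scal{x}{Bx}^{1/2}$, denoted $\norm{x}_{\Hs/N(B)}$ in \cite{LRC}, is simply $\norm{Bx}$.

Throughout, $k>0$, $k_2>0$, $\alpha>1$ and $T>0$ are fixed, and $g(r)=k+k_2r^\alpha$. We treat the feedback as a single relation,
\begin{equation}\label{eq:G}
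G_Bx:=kB\lceil Bx\rfloor^0+k_2\lceil Bx\rfloor^\alpha=
\begin{cases}
\bigl\{g(\norm{Bx})\,Bx/\norm{Bx}\bigr\} & \text{if }Bx\neq0,\\[2pt]
\{u\in\mathcal R(B):\norm{u}\le k\} & \text{if }Bx=0.
\end{cases}
\end{equation}

For a relation $M$ and $f\in L^1(0,T;\Hs)$, consider
\begin{equation}\label{eq:abs}
\frac{d}{dt}X(t)+MX(t)\ni f(t).
\end{equation}

\begin{definition}[cf.\ {\cite[Chapter III]{Brezis73}}]
A \emph{strong solution} of \eqref{eq:abs} is a function $X\in C^0([0,T];\Hs)$ that is absolutely continuous on compact subsets of $(0,T)$ and satisfies \eqref{eq:abs} almost everywhere. A \emph{weak solution} is a uniform limit on $[0,T]$ of strong solutions $X_n$ with right-hand sides $f_n\to f$ in $L^1(0,T;\Hs)$.
\end{definition}

Every strong solution is a weak solution.

\begin{definition}\label{def:wp}
Problem \eqref{eq:abs} is \emph{well-posed on} a set $D\subset\Hs$ if the following hold.
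\begin{itemize}
\item For every $X_0\in\overline D$ there is a unique weak solution with $X(0)=X_0$, and $X\in C^0([0,T];\overline D)$.
\item If $X_0\in D$ and $f\in W^{1,1}(0,T;\Hs)$, this solution is strong, $X(t)\in D$ for every $t\in[0,T]$, and $\frac{d}{dt}X\in L^\infty(0,T;\Hs)$.
\end{itemize}
Continuity always refers to the norm of $\Hs$.
\end{definition}

We use the following two theorems, both of which are also used in \cite{LRC}.

\begin{theorem}[Minty \cite{Minty}]\label{th:minty}
If $M$ is maximal monotone on a real Hilbert space, then $I+M$ is onto.
\end{theorem}

\begin{theorem}[{\cite[Theorem 21]{Brezis71}, \cite[Chapter III]{Brezis73}}]\label{th:gen}
If $M$ is maximal monotone, then \eqref{eq:abs} is well-posed on $\D(M)$ for every $f\in L^1(0,T;\Hs)$. Two weak solutions $X,\hat X$ with right-hand sides $f,\hat f$ satisfy
\[
\Vert X(t)-\hat X(t)\Vert\le\Vert X(0)-\hat X(0)\Vert+\int_0^t\Vert f(s)-\hat f(s)\Vert\,ds .
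\]
\end{theorem}

Neither theorem says anything about sums of relations or about extinction. An existence theorem of this kind cannot be avoided: for $B=0$, Main Theorem~\ref{mt3} below asserts the solvability of $\frac{d}{dt}X+AX\ni0$ for an arbitrary maximal monotone $A$, which is K\=omura's theorem \cite{Komura}.

Finally, for $a,b>0$ and $r\in[0,\infty]$ we set
\begin{equation}\label{eq:Theta}
\Theta_{a,b}(r)=\int_0^r\frac{ds}{a+bs^\alpha}
\;<\;\int_0^1\frac{ds}{a}+\int_1^\infty\frac{ds}{bs^\alpha}
=\frac1a+\frac1{b(\alpha-1)} .
\end{equation}
On $[0,\infty)$ this function is $C^1$, increasing and $1/a$-Lipschitz, and it vanishes only at $0$.

\section{Main results}\label{sec:main}

The theorems are numbered as in \cite{LRC}. Their extinction statements apply to every weak solution, and hence to every strong one.

\subsection{Full state fixed time}

Consider
\begin{equation}\label{eq:sys1}
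\frac{d}{dt}X(t)+AX(t)+k\lceil X(t)\rfloor^0+k_2\lceil X(t)\rfloor^\alpha\ni d(t),\qquad X(0)=X_0 .
\end{equation}

\begin{maintheorem}\label{mt1}
Let $A$ be maximal monotone and $d\in L^1(0,T;\Hs)$. Then \eqref{eq:sys1} is well-posed on $\D(A)$. If moreover $0\in A0$ and $\norm{d(t)}\le\bar d<k$ a.e., then $X(t)=0$ for all $t\in[0,T]$ with $t\ge T_0(X_0)$, where
\[
T_0(X_0)=\Theta_{k-\bar d,\,k_2}(\norm{X_0})<\frac1{k-\bar d}+\frac1{k_2(\alpha-1)} .
\]
\end{maintheorem}

\subsection{Partial state fixed time}

In the first partial state problem, a feedforward term cancels the component of the plant in $\mathcal R(B)$:
\begin{equation}\label{eq:sys2}
\frac{d}{dt}X(t)+(I-B)AX(t)+G_BX(t)\ni Bd(t),\qquad X(0)=X_0 .
\end{equation}

\begin{maintheorem}\label{mt2}
Let $(I-B)A$ be maximal monotone and $Bd\in L^1(0,T;\Hs)$. Then \eqref{eq:sys2} is well-posed on $\D(A)$. If moreover $\norm{Bd(t)}\le\bar d<k$ a.e., then $BX(t)=0$ for all $t\in[0,T]$ with $t\ge T_0(X_0)$, where
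\[
T_0(X_0)=\Theta_{k-\bar d,\,k_2}(\norm{BX_0})<\frac1{k-\bar d}+\frac1{k_2(\alpha-1)} .
\]
\end{maintheorem}

In the second problem there is no feedforward term:
\begin{equation}\label{eq:sys3}
\frac{d}{dt}X(t)+AX(t)+G_BX(t)\ni Bd(t),\qquad X(0)=X_0 .
\end{equation}

\begin{maintheorem}\label{mt3}
Let $A$ be maximal monotone and $Bd\in L^1(0,T;\Hs)$. Then \eqref{eq:sys3} is well-posed on $\D(A)$. Assume moreover that $\norm{Bd(t)}\le\bar d$ a.e., that
\begin{equation}\label{eq:coupling}
\scal{y}{Bx}\ge-\omega_1\norm{Bx}-\omega_2\norm{Bx}^{\alpha+1}\qquad\text{for all }(x,y)\in A,
\end{equation}
and that $a:=k-\omega_1-\bar d>0$ and $b:=k_2-\omega_2>0$. Then $BX(t)=0$ for all $t\in[0,T]$ with $t\ge T_0(X_0)$, where
\[
T_0(X_0)=\Theta_{a,b}(\norm{BX_0})<\frac1{k-\omega_1-\bar d}+\frac1{(k_2-\omega_2)(\alpha-1)} .
\]
\end{maintheorem}

\begin{remark}\label{rem:reading}
The statements in \cite{LRC} display $\lceil BX\rfloor^0$ and $AX-BAX$. We read these as $B\lceil BX\rfloor^0$ and $(I-B)AX$, as the Lyapunov computations of that paper do. The condition $k_2>\omega_2$ is implicit in its formula for the settling time. Its assumption $0\in A0$ is not needed in Main Theorems~\ref{mt2} and~\ref{mt3}. Since $T$ is arbitrary and solutions are unique, the results hold on $[0,\infty)$ for disturbances defined there.
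\end{remark}

\section{Proof of the main results}\label{sec:proof}

The first lemma gives well-posedness and the second gives extinction.

\begin{lemma}\label{lem:max}
If $A$ is maximal monotone, then $A+G_B$ is maximal monotone with domain $\D(A)$.
\end{lemma}

\begin{proof}
The domain is $\D(A)$ because $G_B$ is defined everywhere. Let $u\in G_Bx$, $u'\in G_Bx'$, $r=\norm{Bx}$ and $r'=\norm{Bx'}$. By \eqref{eq:G}, $\scal{u}{x}=g(r)r$ and $\scal{u}{x'}\le g(r)r'$, and likewise for $u'$. Hence
\[
\scal{u-u'}{x-x'}\ge(g(r)-g(r'))(r-r')\ge0,
\]
and $A+G_B$ is monotone.

Now let $(x,y)$ be monotonically related to $A+G_B$. Denote by $F\xi$ the element of least norm of $G_B\xi$, which is $0$ when $B\xi=0$, and set $w=y-Fx$. For each integer $n\ge0$ there is $z_n\in\Hs$ such that
\begin{equation}\label{eq:zn}
w-z_n-nBz_n\in A(x+z_n).
\end{equation}
Indeed, $\scal{(I+nB)\,\cdot}{\cdot}$ is an equivalent inner product on $\Hs$. For this product, the maximal monotonicity of $z\mapsto(I+nB)^{-1}A(x+z)$ is a restatement of that of $A$. Theorem~\ref{th:minty}, with right-hand side $(I+nB)^{-1}w$, gives \eqref{eq:zn}.

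The monotonicity of $A$, applied to \eqref{eq:zn} with indices $n$ and $0$, gives
\[
\norm{z_n-z_0}^2+n\scal{Bz_n}{Bz_n-Bz_0}\le0 .
\]
Thus $\norm{Bz_n}\le\norm{Bz_0}$, and the numbers $\delta_n:=\norm{F(x+z_n)-Fx}$ are bounded.

Next, test $(x,y)$ against the pair $\bigl(x+z_n,\;w-z_n-nBz_n+F(x+z_n)\bigr)$ of $A+G_B$. Since $F$ takes its values in $\mathcal R(B)$, we obtain
\begin{equation}\label{eq:key}
\norm{z_n}^2+n\norm{Bz_n}^2\le\scal{F(x+z_n)-Fx}{z_n}\le\delta_n\norm{Bz_n}.
\end{equation}
Therefore $\norm{nBz_n}\le\delta_n$ and $\norm{z_n}^2\le\delta_n^2/n\to0$. Along a subsequence, $nBz_n$ converges weakly to some $v\in\mathcal R(B)$ with $\norm{v}\le\limsup\delta_n$. Each pair in \eqref{eq:zn} is monotonically related to $A$. The first entries converge strongly and the second weakly, so the limit $(x,w-v)$ is monotonically related to $A$ too. Hence $w-v\in Ax$.

If $Bx\ne0$, then $F$ is continuous at $x$, so $\delta_n\to0$ and $v=0$. If $Bx=0$, then $Fx=0$ and $\delta_n\le g(\norm{Bz_n})\to k$, so $\norm{v}\le k$. In both cases $Fx+v\in G_Bx$, and
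\[
y=(w-v)+(Fx+v)\in Ax+G_Bx. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:time}
Let $A$ satisfy \eqref{eq:coupling}, let $a=k-\omega_1-\bar d>0$ and $b=k_2-\omega_2>0$, and write $\Theta=\Theta_{a,b}$. For every $f\in L^1(0,T;\Hs)$, every weak solution of $\frac{d}{dt}X+AX+G_BX\ni f$ satisfies, for $t\in[0,T]$,
\begin{equation}\label{eq:time}
\Theta(\norm{BX(t)})\le\bigl(\Theta(\norm{BX(0)})-t\bigr)_++\frac1a\int_0^t\bigl(\norm{f(\tau)}-\bar d\,\bigr)_+\,d\tau .
\end{equation}
\end{lemma}

\begin{proof}
Both sides are continuous under uniform convergence of $X$ and $L^1$ convergence of $f$, so we may assume that $X$ is a strong solution. Set $r=\norm{BX}$ and fix $t$ with $r(t)>0$, since otherwise there is nothing to prove. Let $s$ be the last zero of $r$ in $[0,t]$, or $s=0$ if there is none.

On $(s,t)$ the function $r$ is positive and locally absolutely continuous. Taking the inner product of the inclusion with $BX/r$ and using \eqref{eq:G} and \eqref{eq:coupling}, we get almost everywhere
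\[
\dot r\le\omega_1+\omega_2r^\alpha-g(r)+\norm{f}=-(a+br^\alpha)+\norm{f}-\bar d .
\]
Divide by $a+br^\alpha\ge a$ and integrate over $(s,t)$:
\[
\Theta(r(t))\le\Theta(r(s))-(t-s)+\frac1a\int_s^t\bigl(\norm{f(\tau)}-\bar d\,\bigr)_+\,d\tau .
\]
The term $\Theta(r(s))-(t-s)$ is nonpositive if $r(s)=0$, and it equals $\Theta(r(0))-t$ otherwise. This proves \eqref{eq:time}.
\end{proof}

\begin{proof}[Proof of Main Theorem~\ref{mt3}]
Well-posedness follows from Lemma~\ref{lem:max} and Theorem~\ref{th:gen}. For $f=Bd$ the integral in \eqref{eq:time} vanishes, so $BX(t)=0$ as soon as $t\ge\Theta_{a,b}(\norm{BX_0})$. The bound on this time is \eqref{eq:Theta}.
\end{proof}

\begin{proof}[Proof of Main Theorem~\ref{mt2}]
The relation $(I-B)A$ has domain $\D(A)$, and its values are orthogonal to $\mathcal R(B)$. It therefore satisfies \eqref{eq:coupling} with $\omega_1=\omega_2=0$. Apply Main Theorem~\ref{mt3} with $(I-B)A$ in place of $A$.
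\end{proof}

\begin{proof}[Proof of Main Theorem~\ref{mt1}]
Apply Main Theorem~\ref{mt3} with $B=I$. When $0\in A0$, monotonicity gives $\scal{y}{x}\ge0$ for all $(x,y)\in A$, which is \eqref{eq:coupling} with $\omega_1=\omega_2=0$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:max} replaces both the sum theorem and \cite[Lemma 3]{LRC}. The proof of the latter proposes $y=f-\lceil Bf\rfloor^\alpha$ as a solution of $y+\lceil By\rfloor^\alpha\ni f$, which fails for $\Hs=\R$, $B=I$, $\alpha=2$ and $f=1$. The argument above never has to solve this equation.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{A plant for which the settling time is attained}

Take $A=0$, $B=I$, a unit vector $e$, $X_0=r_0e$ with $r_0>0$, and $d\equiv\bar d\,e$ with $0\le\bar d<k$. Let $a=k-\bar d$, $b=k_2$ and $\Theta=\Theta_{a,b}$, and define
\[
\rho(t)=\Theta^{-1}\bigl((\Theta(r_0)-t)_+\bigr).
\]
While $\rho>0$ we have $\dot\rho=-g(\rho)+\bar d$, and afterwards $\bar d\,e\in G_I0$. Thus $X=\rho e$ is the solution of \eqref{eq:sys1}, and it first vanishes at time $\Theta(r_0)$. The time $T_0(X_0)$ in Main Theorem~\ref{mt1} therefore cannot be lowered under its hypotheses. The best uniform bound is Euler's integral
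\[
\Theta_{a,b}(\infty)=\frac1a\Bigl(\frac ab\Bigr)^{1/\alpha}\frac{\pi}{\alpha\sin(\pi/\alpha)},
\]
as in the scalar analysis of \cite{Aldana}.

\subsection{Heat equation with modal projection}

Following \cite{LRC}, let $\Hs=L^2(0,1)$ and $A=-\partial_{xx}$ on $H^2(0,1)\cap H_0^1(0,1)$. Let $B$ project onto the modes $\phi_j(x)=\sqrt2\sin(j\pi x)$, $1\le j\le N$. Then
\[
\scal{Au}{Bu}=\sum_{j=1}^N(j\pi)^2\scal{u}{\phi_j}^2\ge0 ,
\]
so Main Theorem~\ref{mt3} applies with $\omega_1=\omega_2=0$ whenever $\norm{Bd}\le\bar d<k$. For every initial condition in $L^2(0,1)$, the first $N$ modes vanish after the time $\Theta_{k-\bar d,k_2}(\infty)$. For the values $k=3$, $\bar d=1$, $k_2=20/9$ and $\alpha=1.1$ used in \cite{LRC}, this time is about $4.61$, while the bound given there is $5$.

\subsection{The sign convention and the condition $k_2>\omega_2$}\label{sec:conv}

Take $\Hs=\R^2$, $A=0$, $B=\operatorname{diag}(1,0)$, $d=0$ and $X_0=0$. If the sign term could take any value in the ball of radius $k$ of $\Hs$ when $BX=0$, then both $X(t)=0$ and $X(t)=(0,kt)$ would be solutions. Uniqueness thus requires the factor $B$ in \eqref{eq:G}. Existence and extinction hold under either reading, because omitting this factor only enlarges the feedback relation, and Lemma~\ref{lem:time} uses its values only where $Bx\neq0$.

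The same plant satisfies \eqref{eq:coupling} with $\omega_1=0$ and any $\omega_2\ge0$. The bound in Main Theorem~\ref{mt3} is undefined for $\omega_2=k_2$ and negative for $\omega_2$ slightly larger than $k_2$. Hence the condition $k_2>\omega_2$ cannot be omitted.

\section{Conclusions and future work}\label{sec:concl}

Given Theorems~\ref{th:minty} and~\ref{th:gen}, the three theorems of \cite{LRC} reduce to two inequalities. Inequality \eqref{eq:key} gives the maximality of the closed loop, and \eqref{eq:time} gives the settling time of strong and weak solutions. The method requires a monotone feedback. It does not cover the twisting algorithm for the wave equation, which is raised as an open problem at the end of \cite{LRC}.

\end{document}
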